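# On the Limits of Non-linear Aging: Without Feedback, Finiteness of an Exponential Cost of Consecutive Errors Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor describes a finite ergodic Markov source to a receiver in real time over a discrete memoryless channel. Each slot costs $g(\Delta)$, where $\Delta$ counts the consecutive slots in which the estimate has been wrong. We ask when some encoder and decoder achieve a finite average cost. Without feedback, this question is *undecidable* for every age function $g$ that grows at least exponentially, already for one fixed channel with 14 outputs. More strongly, for any $\beta>1$, no algorithm separates the sources whose error runs can be kept *bounded with certainty* from those for which every code is wrong in all of the first $t$ slots with probability at least a constant times $\beta^{-t}$. The largest sustainable aging rate therefore cannot be approximated, and the memory needed for a finite cost has no computable bound. Two further results show where the difficulty begins. If $g$ is computable and $g(\delta+1)/g(\delta)\to1$ at a computable rate, the optimal cost is always finite and computable to any precision. If channel outputs are fed back, it is decidable whether error runs can be kept bounded.

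## I. Introduction

In a networked control system, the harm done by a wrong estimate depends on how long it stays wrong. A controller may absorb isolated errors and still fail after an unbroken run of them. This lasting impact is modeled by applying an increasing function $g$ to the current error duration [1]–[3]. Since $g$ is unbounded, one question precedes all optimization: can the average cost be kept finite at all?

Luo and Pappas [1] studied this question for a Markov source, a packet-drop channel with acknowledgments, and a receiver that holds its last sample. For their Age of Consecutive Error (AoCE), a finite cost is achievable if

$$\lim_{\delta\to\infty}\frac{g_{i,j}(\delta+1)}{g_{i,j}(\delta)}<\frac1{Q_{i,i}\,p_f}\tag{1}$$

for each error $(i,j)$. Here $Q_{i,i}$ is the probability that the source stays in state $i$, and $p_f$ is the drop probability. They state a similar condition for the Age of Incorrect Information (AoII).

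Condition (1) resembles the stability conditions for linear plants, which compare a growth rate with a drop probability [4] or with a channel capacity [5]. It suggests a general theorem in which a *critical aging rate*, computed from the source and the channel, tells which age functions the best encoder and decoder can sustain. We show that no such computation exists for channels without feedback.

Our contributions are the following. Throughout, $\Delta_t$ is the ordinary AoII and decoding has zero delay.

- **Exponential aging is undecidable.** Fix any $g$ of at least exponential growth. Over an explicit 14-output memoryless channel without feedback, no algorithm decides from the source whether a finite cost is achievable (Theorem 1 and Corollary 1).
- **Approximation is also impossible.** Over the same channel, an infinite critical rate cannot be distinguished from one arbitrarily close to 1. Neither the best worst-case error duration nor the required memory has a computable bound (Corollary 2).
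- **Subexponential aging is computable.** If $g$ is computable and $g(\delta+1)/g(\delta)$ tends to 1 at a computable rate, the optimal cost is finite and computable for every ergodic source and memoryless channel (Theorem 2). The ratio in (1) thus marks the boundary of computability.
- **Feedback changes the answer.** With output feedback, it is decidable whether error runs can be kept bounded. When they can, they can be kept below $2\cdot3^M$ for a source with $M$ states (Theorem 3).

Section II reviews earlier work, and Section III states the problem. Section IV contains the results and the construction behind them. Section V concludes, and the proofs are in the appendices.

## II. Related Work

The AoII was introduced in [2] and combined with non-linear penalties in [3]. The AoCE [1] gives each type of error its own age function. Later work treats maximum a posteriori receivers [6], hybrid retransmissions [7], and pull-based monitoring [8], [9]. These studies fix a packet-based architecture and optimize decisions within it. We let the encoder and the decoder be arbitrary.

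Unrestricted codes are the subject of real-time communication theory. Structural results are known for noiseless channels [10], for noisy channels with feedback [11], and for noisy channels without it [12]. For additive distortion over a noiseless channel, Wood, Linder, and Yüksel [13] showed by coupling that periodically restarted codes are nearly optimal. Theorem 2 adapts this idea to unbounded costs with memory.

Undecidability is known for the capacity of channels with memory [14] and for network coding [15]. Our system has one sender, one receiver, and a fixed memoryless channel whose capacity is elementary.

The closest work in method concerns teams with incomparable information, whose games are undecidable [16], [17]. In particular, Berwanger and van den Bogaard [18] showed that forcing two players to agree on one bit propagates that bit along chains of indistinguishable histories, and that such chains can simulate computation. We use this idea. In [18], however, the game prescribes the players' observations and checks their agreement. Here the sensor chooses what to send, the source ignores both players, and the only test is whether the estimate equals the state. Most of our work lies in making this test force both an ambiguous transmission and an agreement. We also turn the resulting qualitative obstruction into a lower bound on the probability of long error runs.

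## III. System Model and Problem Formulation

### A. Remote Estimation Model

The source $\{X_t\}$ is an irreducible and aperiodic Markov chain on a set $\mathcal X$ of $M$ states, with transition matrix $Q$ and known initial state $X_0$. The channel $W(y|u)$ is discrete and memoryless. All transition probabilities are rational.

A *code* $\pi$ produces channel inputs and estimates

$$U_t=f(X_{1:t}),\qquad \hat X_t=\phi(Y_{1:t})\in\mathcal X .$$

As in [6], the output of slot $t$ may be used to estimate $X_t$. Both maps may depend on a shared random seed that is independent of the source and the noise. A code is *finite-state* if both maps are implemented by deterministic finite automata. There is no feedback except in Section IV-D.

**Definition 1.** The *pair channel* has the 14 outputs $\{1,2\}\times\mathbb Z_7$. An input is a set of two distinct outputs, and each of the two is received with probability $1/2$.

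The seven inputs $\{(1,k),(2,k)\}$, $k=0,\dots,6$, are disjoint. We call them *bins*. The Shannon capacity of the pair channel is $\log 7$, and the bins attain it with zero error.

### B. Cost of Consecutive Errors

Let $\Delta_0=0$ and

$$\Delta_t=\begin{cases}\Delta_{t-1}+1,&\hat X_t\ne X_t,\\0,&\hat X_t=X_t.\end{cases}$$

An *age function* is a non-decreasing map $g:\mathbb N\to[0,\infty)$. Define

$$\mathcal L(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\pi[g(\Delta_t)],\qquad \mathcal L^*=\inf_\pi\mathcal L(\pi).$$

The *critical aging rate* $\alpha^*$ is the supremum of those $\alpha\ge1$ for which $g(\delta)=\alpha^\delta$ gives $\mathcal L^*<\infty$.

**Remark 1.** The AoCE of [1] also restarts when one wrong estimate replaces another. An unrestricted receiver can keep it at most 1 by alternating between two estimates. For unrestricted receivers, the finiteness question therefore has content only when such changes do not erase the age, as with $\Delta_t$.

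We address three questions:

1. Can one determine from $Q$, $W$, and $g$ whether $\mathcal L^*$ is finite?
2. Can $\mathcal L^*$ or $\alpha^*$ be approximated?
3. How do the answers depend on the growth of $g$ and on feedback?

## IV. Main Results

### A. Exponential Aging

A *two-counter machine* has finitely many control states and two non-negative counters. Given the control state and which counters are zero, it either halts or selects a new control state and changes each counter by at most one. Its run starts from the configuration $(q_0,0,0)$. Halting is undecidable for these machines [19].

Call a machine *bounded* if its counters stay bounded during the run. Boundedness is undecidable too. Indeed, an unbounded machine does not halt, and a bounded one can be simulated until it halts or repeats a configuration.

**Theorem 1.** *Given a two-counter machine and a rational $\beta\in(1,2]$, one can compute a source with the following properties over the pair channel without feedback.*

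*(i) If the machine is bounded, some finite-state code keeps $\Delta_t$ below a constant for all $t$, with certainty.*

*(ii) If the machine is unbounded, there is $c>0$ such that every code satisfies*

$$\Pr[\Delta_t=t]\ge c\,\beta^{-t}\quad\text{for all }t .$$

*Proof:* See Section IV-B and Appendices A–C. ∎

**Corollary 1.** *Fix an age function with $\liminf_\delta g(\delta)^{1/\delta}>1$. It is undecidable whether a given source has $\mathcal L^*<\infty$ over the pair channel without feedback.*

*Proof:* Choose $\beta$ below the limit inferior. In case (i) the cost is bounded. In case (ii) every code has $\mathbb E[g(\Delta_t)]\ge c\beta^{-t}g(t)\to\infty$. ∎

**Corollary 2.** *The following hold over the pair channel without feedback.*

*(i) For any $\beta>1$, no algorithm separates the sources with $\alpha^*=\infty$ from those with $\alpha^*\le\beta$.*

*(ii) Among sources whose age can be kept bounded, the smallest achievable bound is not dominated by any computable function of $M$.*

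*(iii) Let $g(\delta)=\alpha^\delta$ with rational $\alpha>1$. Among sources that admit a finite-state code of finite cost, the number of states needed is not dominated by any computable function of the source.*

*Proof:* See Appendix D. ∎

**Remark 2.** Corollary 1 is unaffected by a bounded transmission cost or by positive significance weights on the errors, since neither changes whether the cost is finite.

### B. Construction of the Source

The idea is as follows. The source can remain indefinitely in a *core* region. In every slot it may also leave through an *exit*, after which it is hard to guess for a long time. To avoid long error runs, the receiver must identify the exits. Each possible exit claims two of the 14 outputs, so seven possible exits leave no output for guessing a core state. Outputs become free only after a *vote* on which all confusable histories agree. A chain of such histories traces the run of the machine, and it reaches a veto exactly when a counter overflows.

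The source has four kinds of states: exits, probes, core states, and waiting states.

**Labels, exits, and probes.** Each *label* $x$ has a set $\mathcal T(x)$ of exits. For every label there is one *probe* state, whose successors are the exits in $\mathcal T(x)$.

There are 14 *ring labels* $(b,i)\in\{1,2\}\times\mathbb Z_7$. Their exits are symbols $[b,j]$ with $j\in\mathbb Z_{21}$, and

$$\mathcal T(b,i)=\{[b,3i],\,[b,3i+1],\,[b,3i+2],\,[b,3i+3]\}.$$

Call $(b,i)$ and $(b,i+1)$ *neighbors*. Two distinct ring labels have seven exits in total if they are neighbors, and eight otherwise. We write the labels $(1,0),(1,1),(1,2)$ as the *letters* $\mathtt0,\ast,\mathtt1$.

The *vote labels* are $\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf V,\mathsf F_1,\dots,\mathsf F_5$. Take new exits $e_1,\dots,e_6$ and a set $S$ of four further exits, and put

$$\begin{aligned}\mathcal T(\mathsf A)&=\{e_1,e_2\},&\mathcal T(\mathsf B)&=\{e_3,e_4\}\cup S,\\ \mathcal T(\mathsf C)&=\{e_5\}\cup S,&\mathcal T(\mathsf D)&=\{e_6\}.\end{aligned}$$

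The veto label has $\mathcal T(\mathsf V)=\mathcal T(\mathsf A)\cup\mathcal T(\mathsf C)$. Each $\mathsf F_k$ has seven exits of its own.

**Timers and tags.** The core contains two timers. While a timer is *running*, it either emits $\mathtt0$, or emits $\ast$ and stops. A stopped timer emits $\mathtt1$. Its *value* $a$ is the number of zeros emitted so far. Its *class* records $a\bmod3$, whether $a=0$, and whether it is running. There are at most 12 classes.

A *tag* is either the symbol $\circ$ or a triple $(q,\kappa_1,\kappa_2)$ consisting of a control state and two classes. Draw an arc from $(q,\kappa_1,\kappa_2)$ to $(q',\kappa_1',\kappa_2')$ when both of the following hold:

- Neither $\kappa_1$ nor $\kappa_2$ is running.
- The instruction selected by $q$ and the two zero flags leads to $q'$ and changes the residues in $\kappa_1,\kappa_2$ to those in $\kappa_1',\kappa_2'$.

Also draw an arc from $\circ$ to each tag that has control state $q_0$ and both zero flags set. Tags joined by an arc are *adjacent*.

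Two label strings of equal length are *compatible* if no position holds $\mathtt0$ in one and $\mathtt1$ in the other. Give each tag a word with one position for every pair of distinct non-adjacent tags. In that position, one tag of the pair has $\mathtt0$, the other has $\mathtt1$, and all remaining tags have $\ast$. Pad with $\ast$ to a common length $\ell\ge4$. Two words are then compatible exactly when their tags are equal or adjacent.

**Core states.** The core starts with both timers running at value 0. It proceeds in rounds of $r=\ell+4$ slots.

| Slot in the round | Label of the core state |
|---|---|
| $1$ | $\ast$ |
| $2$ and $3$ | the next letter of timer 1 and of timer 2, respectively |
| $4,\dots,\ell+3$ | the successive letters of the word of a tag |
| $r$ (the *vote slot*) | $\mathsf A$ |

The tag is chosen in slot 4. It is either $\circ$ or $(q,\kappa_1,\kappa_2)$, with any $q$ and the current classes. Only with tag $\circ$ does the core continue to the vote slot and the next round. A core state records its slot in the round, the two classes, its tag ($\circ$ outside slots $4,\dots,\ell+3$), and its label.

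A core state with label $x$ has the following successors:

- its core successors, if any;
- all exits in $\mathcal T(x)$;
- all 14 ring probes, if the next slot is not a vote slot;
- the probes $\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf F_1,\dots,\mathsf F_5$, if the next slot is a vote slot;
- the probe $\mathsf V$, if the next slot is a vote slot, the tag is not $\circ$, and some timer is running.

**Waiting states.** There are $L$ levels of $N$ waiting states. The successors of an exit are the states of level 1, and those of a state in level $k<L$ are the states of level $k+1$. The states of level $L$ are *launch states* and carry the label $\mathsf F_1$. Their successors are the seven exits in $\mathcal T(\mathsf F_1)$, the 14 ring probes, and the first core state. We take $X_0$ to be a launch state and discard unreachable states.

**Probabilities.** A move into a core state is *default* unless it stops a timer or chooses a tag other than $\circ$. A default move has probability $1/\beta$, and the other successors of the same state share the remainder equally. States without a default move choose their successor uniformly.

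Let $\theta$ be the smallest positive transition probability out of a launch, core, or probe state. It does not depend on $N$ or $L$. Set

$$c=\theta^5\,2^{-r-4},$$

and choose first $N$ and then $L$ so that

$$\nu:=\beta\,(1-14/N)>1,\qquad c\,\nu^L\ge1.\tag{2}$$

The chain is irreducible. It has cycles of lengths $L+1$ and $L+2$, so it is aperiodic.

A *core path* is a possibly empty sequence of core states that can follow a launch state. Core paths are *compatible* if their label strings are. A core path of length $nr-1$ ends just before the $n$th vote. It is specified by a triple $(q,a_1,a_2)$, where $q$ is a control state or $\circ$, and $0\le a_1,a_2\le n$ are the timer values.

Let $G_n$ be the compatibility graph on these paths. Vertices with $q=\circ$ are *$\circ$-vertices*. Vertices with $q\neq\circ$ and $\max(a_1,a_2)=n$ are *veto vertices*. They are exactly the ones that can be followed by $\mathsf V$.

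**Lemma 1.** *The source has the following properties.*

*(a) Every core path of length $t$ has probability at least $\theta^3\beta^{-t}$.*

*(b) The labels of two compatible core paths differ in at most $r$ slots.*

*(c) All $\circ$-vertices of $G_n$ lie in one component $\mathcal C_n$. This component contains a veto vertex if and only if a counter reaches $n$ in the run of the machine.*

*Proof:* See Appendix A. ∎

### C. Subexponential Aging

**Assumption 1.** The function $g$ is computable. For every rational $\epsilon>0$, one can compute $\delta_\epsilon$ such that $g(\delta+1)\le(1+\epsilon)g(\delta)$ for all $\delta\ge\delta_\epsilon$.

Clipped, logarithmic, and polynomial age functions with computable parameters satisfy this assumption, as does $e^{\sqrt\delta}$.

**Theorem 2.** *Under Assumption 1, $\mathcal L^*$ is finite for every source and channel in the model of Section III. An algorithm computes it from $Q$ and $W$ to any prescribed accuracy.*

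*Proof:* See Appendix E. ∎

**Remark 3.** Suppose that $g$ is computable and that $g(\delta+1)/g(\delta)$ converges at a computable rate, as it does for the usual age functions. If the limit is 1, the optimal cost can be computed. If the limit exceeds 1 by any amount, even its finiteness is undecidable.

### D. The Role of Feedback

With output feedback, the encoder is $U_t=f(X_{1:t},Y_{1:t-1})$.

**Theorem 3.** *With output feedback, it is decidable from the source and the channel whether some code keeps $\Delta_t$ bounded with certainty. If one does, some finite-state code keeps $\Delta_t<2\cdot3^M$. Every source constructed in Section IV-B admits such a code over the pair channel.*

*Proof:* See Appendix F. ∎

**Remark 4.** Feedback changes neither the Shannon capacity nor the zero-error capacity of the pair channel. By Theorems 1 and 3, it can nevertheless raise the critical aging rate from arbitrarily near 1 to infinity.

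## V. Conclusion

For real-time estimation of Markov sources over memoryless channels without feedback, there is no computable criterion for sustaining an exponential cost of consecutive errors. The obstruction appears for the ordinary AoII and one fixed channel. It disappears under effectively subexponential aging, and with output feedback the two cases of Theorem 1 can be told apart.

Our construction relies on zero entries in both the source and the channel. It does not settle the packet-drop channel without acknowledgments. We also leave open whether $\alpha^*$ can always be approximated when feedback is available.

## Appendix A: Proof of Lemma 1

A core path makes at most three non-default moves. Each timer stops at most once, and only the last round can have a tag other than $\circ$. This proves (a).

Consider two timer strings of equal length, with values $a<a'$. If $a'\ge a+2$, position $a+2$ holds $\mathtt1$ in the first and $\mathtt0$ in the second, so they are incompatible. If $a'=a+1$, they are compatible and differ in at most two positions. Compatible core paths thus differ in at most four timer slots and $\ell$ tag slots. This proves (b).

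It follows that two vertices of $G_n$ are compatible exactly when their corresponding timer values differ by at most one and their tags are equal or adjacent. The $\circ$-vertices are therefore connected. The only other vertex compatible with one of them is $(q_0,0,0)$.

View the other vertices as machine configurations. A difference in $\{-1,0,1\}$ is determined by its residue modulo 3. Hence two distinct configurations are compatible exactly when one of them is not a veto vertex and the other is its successor under the machine.

These edges form a directed graph of out-degree at most one, in which veto vertices have no outgoing arc. In such a graph, two vertices are connected, ignoring directions, exactly when their forward orbits meet. A veto vertex therefore belongs to $\mathcal C_n$ exactly when it lies on the orbit of $(q_0,0,0)$. This proves (c). ∎

## Appendix B: Proof of Theorem 1(i)

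Choose $n$ larger than every counter value in the run. By Lemma 1, $\mathcal C_n$ has no veto vertex.

*Step 1: A correct estimate within $nr+2$ slots of a known launch.* Give the exits *names* in $\{0,\dots,6\}$:

- $[b,j]$ has name $j\bmod7$.
- The exits $e_1,e_3$ have name 0, the exits $e_2,e_4$ have name 1, and the exits $e_5,e_6$ have name 2.
- The members of $S$ have names $3,\dots,6$.
- The seven members of each $\mathcal T(\mathsf F_k)$ have distinct names.

The encoder sends an exit through the bin given by its name. It sends a state with ring label $(b,i)$ as $\{(b,i),(b,i+1)\}$. It sends $\mathsf F_k$ through bin $k+1$, and the other vote labels in one of two modes.

| Mode | Bin 0 | Bin 1 |
|---|---|---|
| continue | $\mathsf A,\mathsf C,\mathsf V$ | $\mathsf B,\mathsf D$ |
| stop | $\mathsf A,\mathsf D$ | $\mathsf B,\mathsf C$ |

The stop mode is used exactly when the round is $n$ and the preceding core path lies in $\mathcal C_n$. The probe $\mathsf V$ cannot occur in that case. The letters $\mathtt0$ and $\mathtt1$ have disjoint inputs, so core paths that can produce the same outputs are compatible. The decoder can therefore determine the mode.

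Until the first exit, the outputs received so far identify a list of exits that contains every exit possible in the next slot, and whose members have distinct names. After the launch, this list is $\mathcal T(\mathsf F_1)$. After output $(b,i)$ in a non-vote slot, it is $[b,3i-3],\dots,[b,3i+3]$. After a vote, it is the union of the exit sets assigned to the received bin. The decoder announces the listed exit whose name is the bin of the current output. The first exit is thus estimated correctly.

If the source is still in the core in slot $nr$, the mode is stop and bin 0 is used. The next list is $\{e_1,e_2,e_6\}$, which leaves bins $3,\dots,6$ free. If slot $nr+1$ has a core state, the encoder uses these four bins to send the parities of the two timer values. The decoder already knows each value up to two consecutive possibilities, so it announces the correct core state.

A probe is always followed by an exit. Hence either an exit occurs by slot $nr+2$, or slot $nr+1$ has a core state. Both cases give a correct estimate.

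*Step 2: Synchronization.* Use blocks of length $(L+r+5)+(nr+2)$. At the beginning of each block, the encoder follows these rules:

- It sends bin 6 for a launch state.
- It sends bin 5 for a core state in a vote slot.
- For core states in the last four tag slots, it sends the four base-5 digits of a fixed description of the two classes.
- It sends bin 0 otherwise.

On receiving bin 5, the decoder uses the previous four digits to announce the core state. If bin 6 occurs within the first $L+r+5$ slots, both parties switch to Step 1 immediately after its first occurrence. Choices not specified here are arbitrary.

If the first $r+4$ states of the block are all core states, they include a vote slot and the four slots before it, and the estimate in that vote slot is correct. Otherwise a launch occurs by slot $L+r+5$, and Step 1 gives a correct estimate within the block. Every block therefore contains a correct estimate, and $\Delta_t$ is less than twice the block length. The code restarts in each block, so it is finite-state. ∎

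## Appendix C: Proof of Theorem 1(ii)

By conditioning on the seed, it suffices to consider deterministic codes. For a source path $w$ following the launch, write $f(w)$ for its last input. Let $\mathcal Y(w)$ be its set of $2^{|w|}$ equally likely output strings, and let $\mathcal T(w)$ be the exit set of its last label. The empty path has the seven exits of the launch state.

A *child* of a core path is an extension by one core state or one probe. Two compatible core paths $z,z'$, possibly equal, *overflow at output $o$* if

$$\Big|\bigcup\{\mathcal T(w): w\text{ is a child of }z\text{ or }z',\ o\in f(w)\}\Big|\ge8 .$$

Let $m$ be the least length of an overflowing pair, with $m=\infty$ if there is none.

*Step 1: The encoder before the first overflow.*

**Lemma 2.** *Suppose that the machine is unbounded. Let $z,z'$ be compatible core paths of length less than $m$, with core children $w,w'$, respectively.*

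*(a) If $w,w'$ are compatible, then $f(w)\cap f(w')\neq\emptyset$. If their last labels agree, then $f(w)=f(w')$.*

*(b) For each $o\in f(w)$, the probe children of $z$ whose inputs contain $o$ have seven exits in total.*

*Proof:* Suppose first that the next slot is not a vote slot. Since there is no overflow, distinct labels that use the same output must be neighbors. In particular, each output is used by at most two labels. The 14 probe children of $z$ use two outputs each, so every output is used by exactly two of them.

Let $h_{b,i}$ count the outputs shared by the probes $(b,i)$ and $(b,i+1)$. Then $h_{b,i-1}+h_{b,i}=2$ for all $i\in\mathbb Z_7$. Since 7 is odd, every $h_{b,i}$ equals 1.

No child of $z$ or $z'$ can bring a third label to an output. A child with label $x$ must therefore use exactly the two outputs of the probe child $zx$. Equal labels thus have equal inputs, and neighboring labels share one output. This gives (a). The two neighboring probes at any output have seven exits, which gives (b).

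Now suppose that the next slot is the $n$th vote. Consider any compatible vertices $v,v'$ of $G_n$. Any two of $\mathsf A,\mathsf B,\mathsf F_1,\dots,\mathsf F_5$ have at least eight exits in total. The inputs of these seven probe children of $v$ therefore partition the outputs. Consequently, every child of $v$ or $v'$ with label $\mathsf A$ has input $f(v\mathsf A)$. This gives (a).

Children with labels $\mathsf C,\mathsf D,\mathsf V$ must avoid the outputs of the $\mathsf F_k$. They use only the four outputs in $O=f(v\mathsf A)\cup f(v\mathsf B)$. The labels $\mathsf C$ and $\mathsf D$ cannot share one of these, since together with either $\mathsf A$ or $\mathsf B$ they have eight exits. Hence

$$f(v\mathsf C)=O\setminus f(v\mathsf D)=f(v'\mathsf C).$$

The property $f(v\mathsf C)=f(v\mathsf A)$ is therefore constant on each component of $G_n$.

This property holds at a veto vertex. There, $\mathsf V$ cannot share an output with $\mathsf B$, so $f(v\mathsf V)=f(v\mathsf A)$. Nor can it share one with $\mathsf D$, so $f(v\mathsf D)=f(v\mathsf B)$, and thus $f(v\mathsf C)=f(v\mathsf A)$.

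Since the machine is unbounded, Lemma 1(c) shows that the property holds throughout $\mathcal C_n$. The path $z$ has a core child, so it is a $\circ$-vertex. Both outputs of $w$ are therefore used by the probes $\mathsf A$ and $\mathsf C$, which have seven exits together. This gives (b). ∎

*Step 2: The decoder.* Call an output string *plain* if every estimate made along it is an exit. In particular, the empty string is plain. A *candidate* for $y$ is a core path, possibly extended by one probe, that can produce $y$. A plain string $y$ is *leaking* if

$$\phi(yo)\ne e\quad\text{for some candidate }w,\ e\in\mathcal T(w),\ o\in f(we).$$

If $y$ is plain and not leaking, each exit of each candidate is announced on at least two of the 14 possible next outputs. We obtain the following counting principle.

**(P)** If $y$ is plain and not leaking, its candidates have at most seven exits in total. If they have exactly seven, then $yo$ is plain for every output $o$.

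Below, the prefixes of a string include the empty string and the string itself. We claim:

**(P′)** If $z$ is a core path of length at most $m$, and $y\in\mathcal Y(z)$ has no leaking prefix, then $yo$ is plain for every output $o$.

We argue by induction on the length. For the empty path, (P′) follows from (P), since the launch state has seven exits. For a longer path, the induction hypothesis shows that $y$ is plain. Lemma 2(b), applied to the parent of $z$, supplies candidates with seven exits, and (P) applies again.

*Step 3: The probability of staying wrong.* Let $E_t$ be the event that the first exit occurs in slot $t$ and the first $t$ estimates are all wrong. Let $R_k$ be the event that no exit occurs in the first $k$ slots and all $k$ estimates are wrong. We show that, for every $k\ge1$,

$$\beta^k\Pr[R_k]+\sum_{t=1}^k\beta^t\Pr[E_t]\ge c.\tag{3}$$

Put

$$\Lambda_k=\sum_{y\text{ leaking},\ |y|\le k}2^{-|y|}.$$

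Let $y$ be a leaking string of length $t$, with witnesses $w,e,o$. The source path $we$ with outputs $yo$ realizes $E_{t+1}$. By Lemma 1(a), its probability is at least $\theta^5\beta^{-t}2^{-t-1}$. Distinct strings of the same length give disjoint events. Hence

$$\sum_{t=1}^{k+1}\beta^t\Pr[E_t]\ge\tfrac12\theta^5\Lambda_k.\tag{4}$$

Suppose that $k\le m$, and take any core path $z$ of length $k$. At most a fraction $\Lambda_k$ of the strings in $\mathcal Y(z)$ have a leaking prefix. The others are plain by (P′). Thus

$$\beta^k\Pr[R_k]\ge\theta^3\max\{1-\Lambda_k,0\}.\tag{5}$$

Suppose instead that $k>m$. Take $z,z'$ of length $m$ that overflow at $o$. By Lemmas 1(b) and 2(a), their inputs intersect in every slot and coincide in all but at most $r$ slots. Therefore

$$|\mathcal Y(z)\cap\mathcal Y(z')|\ge2^{m-r}.$$

Let $y$ belong to this intersection. If $y$ has no leaking prefix, then $yo$ is plain by (P′). Its candidates have at least eight exits, so it is leaking by (P). In every case, $yo$ has a leaking prefix. A leaking string of length $t\le m+1$ serves as this prefix for at most $2^{m+1-t}$ strings $y\in\mathcal Y(z)$. It follows that

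$$\Lambda_k\ge\Lambda_{m+1}\ge2^{-r-1}.\tag{6}$$

Combining (4) with (5) or (6) gives

$$\beta^k\Pr[R_k]+\sum_{t=1}^{k+1}\beta^t\Pr[E_t]\ge\theta^52^{-r-2}=4c .$$

Since $E_{k+1}\subseteq R_k$ and $\beta\le2$, the left side is at most three times the left side of (3). This proves (3).

*Step 4: Renewal.* We prove by induction on $k$ that every deterministic code, started at any launch state, has $\beta^k\Pr[\Delta_k=k]\ge c$. The case $k=0$ is clear.

Given the past, a waiting state is uniform over $N$ possibilities, whereas the decoder has at most 14 possible estimates. The conditional error probability in such a slot is at least $1-14/N$.

Condition on any history in $E_t$, where $1\le t\le k$. Let $p$ be the conditional probability that the next $k-t$ estimates are all wrong. If $k-t\le L$, then $\beta^{k-t}p\ge\nu^{k-t}\ge1$.

Otherwise, slot $t+L$ is a launch. Once the source states and outputs through that slot are fixed, the remainder of the code is again a deterministic code. The induction hypothesis and (2) give $\beta^{k-t}p\ge\nu^Lc\ge1$.

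The events $R_k,E_1,\dots,E_k$ are disjoint. Hence $\beta^k\Pr[\Delta_k=k]$ is at least the left side of (3). This completes the induction. ∎

## Appendix D: Proof of Corollary 2

Part (i) is immediate from Theorem 1, applied with a rational parameter in $(1,\min\{\beta,2\}]$.

For (ii), suppose that $F(M)$ is a computable integer bound, and put $k=F(M)+1$. For a source of Theorem 1, search the finitely many deterministic codes of length $k$ for one with $\Pr[\Delta_k=k]=0$. Such a code exists exactly when the machine is bounded, a contradiction.

For (iii), apply Theorem 1 with $\beta<\alpha$. Under a finite-state code, the source, the two memories, and the estimate form a finite Markov chain. Let $\varrho$ be the spectral radius of its transition matrix restricted to reachable states with a wrong estimate.

A finite cost requires $\alpha\varrho\le1$. Indeed, from some reachable state the next $k$ estimates are all wrong with probability at least $\varrho^k$, for every $k$. In case (ii) of Theorem 1, on the other hand, every finite-state code has $\varrho\ge1/\beta>1/\alpha$.

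The inequality $\alpha\varrho\le1$ is decidable for rational matrices. A computable bound on the number of states would therefore decide boundedness by a finite search. ∎

## Appendix E: Proof of Theorem 2

Let $\mu=1-1/M$. Assumption 1 lets us compute a rational $\Gamma\ge\sum_{k\ge0}\mu^kg(k)$. Independent uniform guesses give $\Pr[\Delta_t\ge k]\le\mu^k$, so $\mathcal L^*\le\Gamma$.

Let $J_n$ be the minimum of $\sum_{t\le n}\mathbb E[g(\Delta_t)]$ over all initial states and all deterministic codes of length $n$. It is computable by enumeration. Split the operation of any code into blocks of length $n$, and condition each block on the seed and the past. Resetting the age at the start of a block cannot increase the cost. Thus

$$J_n/n\le\mathcal L^*.\tag{7}$$

*Step 1: A code built from $J_n$.* Fix a rational $\gamma\in(0,1)$ and take $n$ such that $\gamma n$ is an integer. Consider an initial state and a code attaining $J_n$, and call the resulting age $\tilde\Delta_t$. There is an $n'\in(n-\gamma n,n]$ with

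$$\mathbb E[g(\tilde\Delta_{n'})]\le J_n/(\gamma n)\le\Gamma/\gamma .$$

Use blocks of length $(1+\gamma)n$. In the first $n'$ slots, apply this code to a virtual source generated by the sensor. The virtual source starts at the minimizing initial state. It moves independently of the real source until they meet, at time $\tau$, and copies the real source afterwards. In the remaining slots of the block, the receiver guesses uniformly.

Let $\sigma$ be the real age at the start of a block. Among any $k$ immediately preceding slots, at least $\gamma k/2$ use uniform guesses. Hence $\Pr[\sigma\ge k]\le\mu^{\gamma k/2}$.

The same joint law results if the virtual source runs freely and the real source copies it after they meet. The virtual trajectory and its channel outputs are therefore independent of the past. Since some power of $Q$ is positive, $\tau$ has a computable geometric tail bound even when conditioned on the past, this trajectory, and these outputs.

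We can thus compute $\epsilon>0$, independent of $n$ and strictly within the range allowed by both tail bounds, such that $(1+\epsilon)\mu<1$ and

$$\mathbb E\big[(1+\epsilon)^{\sigma+\tau}\mid\text{virtual trajectory and outputs}\big]\le1+\gamma .$$

*Step 2: Its cost.* Count time from the start of the block. For $t\le n'$ we have $\Delta_t\le\sigma+t$. If $t\ge\tau+\delta_\epsilon$, then either a correct estimate has occurred since the meeting and $\Delta_t=\tilde\Delta_t$, or else $\tilde\Delta_t\ge t-\tau\ge\delta_\epsilon$. In all cases,

$$g(\Delta_t)\le(1+\epsilon)^{\sigma+\tau}\big(g(\tilde\Delta_t)+g(\delta_\epsilon)\mathbf 1\{t<\tau+\delta_\epsilon\}\big).$$

The first $n'$ slots therefore cost at most $(1+\gamma)J_n+C_1$ in expectation, and $\mathbb E[g(\Delta_{n'})]\le C_2$. The constants are computable and independent of $n$.

The $j$th guessing slot costs at most

$$\Gamma+\big((1+\epsilon)\mu\big)^j\big(C_2+g(\delta_\epsilon)\big),$$

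where the second term covers the event that all $j$ guesses fail. There are at most $2\gamma n$ guessing slots. Summing gives

$$\mathcal L^*\le J_n/n+3\gamma\Gamma+C_3/n,\tag{8}$$

with $C_3$ computable and independent of $n$. By (7) and (8), choosing first $\gamma$ and then $n$ achieves any prescribed accuracy. ∎

## Appendix F: Proof of Theorem 3

We use the knowledge-set construction [20] with the checkpoints of [21]. Consider a game whose positions are pairs $O\subseteq K\subseteq\mathcal X$, starting from $K=\{X_0\}$ and $O=\emptyset$. A position with $O=\emptyset$ is a *checkpoint*. The set $K$ contains the possible source states, and $O$ contains those that may not have had a correct estimate since the last checkpoint.

The designer chooses inputs $u(x,x')$ and estimates $\psi(y)$. For $A\subseteq K$, let

$$A_y=\{x':Q_{x,x'}W(y|u(x,x'))>0\text{ for some }x\in A\}.$$

The opponent chooses $y$ with $K_y\ne\emptyset$. The new $K$ is $K_y$. The new $O$ is $K_y\setminus\{\psi(y)\}$ if the old position is a checkpoint, and $O_y\setminus\{\psi(y)\}$ otherwise. The designer wins if checkpoints occur infinitely often.

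This is a Büchi game with at most $3^M$ positions. The winner of a finite Büchi game is computable and has a positional winning strategy [22].

Under a positional winning strategy for the designer, consecutive checkpoints are at most $3^M$ slots apart. Otherwise the opponent could repeat a cycle that avoids them. Both terminals can track the position, so the strategy is a finite-state feedback code. After a checkpoint, the true state belongs to $O$ for as long as all estimates are wrong. A correct estimate thus occurs by the next checkpoint, and $\Delta_t<2\cdot3^M$.

Conversely, suppose that a feedback code keeps $\Delta_t\le n$. Fix a seed for which it does so. For each $x\in K$, the designer stores one source history that ends in $x$ and is consistent with the outputs. For $x\in O$, the stored history is chosen to have only wrong estimates since the last checkpoint. The designer copies the code's inputs on the extensions of these histories and copies its estimates. The update rule allows the stored histories to be maintained. A checkpoint then occurs at least every $n+1$ slots, so the designer wins.

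Finally, take a source from Section IV-B and use the code of Appendix B with $n=1$, changing only the choice of mode. Select stop exactly when some $\circ$-vertex can produce the outputs received so far. With feedback, both terminals know whether this is so. In that case the true vertex is a $\circ$-vertex or $(q_0,0,0)$, so no veto occurs. Every $\circ$-vertex leads to the stop mode. The argument of Appendix B therefore applies whether or not the machine is bounded. ∎

## References

[1] J. Luo and N. Pappas, "On the cost of consecutive estimation error: Significance-aware non-linear aging," arXiv:2410.03637.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, 2020.

[3] A. Maatouk, M. Assaad, and A. Ephremides, "The age of incorrect information: An enabler of semantics-empowered communication," *IEEE Trans. Wireless Commun.*, vol. 22, 2023.

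[4] B. Sinopoli *et al.*, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] J. Luo and N. Pappas, "On the role of age and semantics of information in remote estimation of Markov sources," arXiv:2507.18514.

[7] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369.

[8] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing age of incorrect information in pull-based remote estimation of a Markov source," arXiv:2610.22265.

[9] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248.

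[10] H. S. Witsenhausen, "On the structure of real-time source coders," *Bell Syst. Tech. J.*, vol. 58, 1979.

[11] J. Walrand and P. Varaiya, "Optimal causal coding-decoding problems," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[12] A. Mahajan and D. Teneketzis, "Optimal design of sequential real-time communication systems," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] R. G. Wood, T. Linder, and S. Yüksel, "Optimal zero delay coding of Markov sources: Stationary and finite memory codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[15] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[16] G. L. Peterson and J. H. Reif, "Multiple-person alternation," in *Proc. FOCS*, 1979.

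[17] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

[18] D. Berwanger and M. van den Bogaard, "Consensus game acceptors and iterated transductions," arXiv:1501.07131.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[20] J. H. Reif, "The complexity of two-player games of incomplete information," *J. Comput. Syst. Sci.*, vol. 29, 1984.

[21] S. Miyano and T. Hayashi, "Alternating finite automata on ω-words," *Theor. Comput. Sci.*, vol. 32, 1984.

[22] E. Grädel, W. Thomas, and T. Wilke, Eds., *Automata, Logics, and Infinite Games*. Springer, 2002.
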